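# A CHORD PROOF OF THE PHASE CRITERION FOR POLYNOMIAL FILTERING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Phase-aware polynomial filtering (PAPF) replaces two steps of a fixed-point map $T$ by $\alpha I+(1-\alpha)T^2$. Some $\alpha\in(0,1)$ lowers the local spectral factor exactly when each dominant Jacobian eigenvalue $\rho e^{i\theta}$ has $\cos 2\theta<\rho^2$. We give a simpler proof of this known criterion. After each filtered eigenvalue is rotated by its own angle, necessity is the inequality $\operatorname{Re}z\le|z|$, and sufficiency is the fact that a chord lies inside its circle. The closed-form optimal parameter follows as the midpoint of the chord. A second rotation gives the sharp gain cap for firmly nonexpansive maps, for all convex filters of degree two at once.

## 1 INTRODUCTION

Averaging an iterate with a later one can speed up a fixed-point iteration that spirals toward its limit. The PAPF paper (Anonymous, 2026) studies the average $\mathsf S_\alpha=\alpha I+(1-\alpha)T^2$. Its main result, Theorem 2 there, says that $\mathsf S_\alpha$ can be made locally faster than $T^2$ if and only if $\cos2\theta<\rho^2$ on all dominant modes. The proof expands a squared modulus, factors the resulting quadratic in $\alpha$, analyzes its sign, and estimates the remaining modes separately. The criterion emerges as the sign of a coefficient.

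This note chooses coordinates in which the criterion can be read off directly. In them, a dominant mode starts at $\rho^2$, the rightmost point of the disk that it has to enter, and travels toward $e^{-2i\theta}$. The inequality $\cos2\theta<\rho^2$ says that it travels to the left.

**Related work** (proofs compared in App. A). The filter is the two-step case of Lookahead (Zhang et al., 2019). The preprint of Zheng et al. (2027) gives the same quadratic argument and attributes the criterion to Ha & Kim (2022, Proposition 1), who treat $k$ steps. The geometric picture of eigenvalues being raised to a power and then pulled toward $1$ is also due to Ha & Kim. For linear iterations, mixing with the identity is classical extrapolation (see Yeyios, 1981). Removing the phase at each extremal point and testing a real part is the device behind Kolmogorov's (1948) criterion for best complex approximation. Liesen & Tichý (2014) use a related characterization to shorten proofs about normal matrices. We borrow this device, but invoke no theorem from these works.

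### 1.1 Contributions

The main statements below are known, and the contribution lies in their proofs.

1. **The criterion from one rotation.** We prove the full equivalence, for arbitrary spectra and Jordan structure, without a preparatory single-mode lemma (Theorem 1).
2. **Closed forms from the chord.** Its far endpoint gives the range of improving parameters for a mode, and its midpoint gives the best one (Corollary 1).
3. **The gain cap from three real parts.** One estimate replaces the case distinction, the derivative computation and the edge-by-edge argument in Proposition 2 and Remark 11 of the PAPF paper (Proposition 1).

## 2 PRELIMINARIES AND THE FILTERED ITERATION

Let $T:\mathbb R^n\to\mathbb R^n$ be differentiable at a fixed point $z^\star$, with Jacobian $G$. The Jacobian of $\mathsf S_\alpha$ at $z^\star$ is then $p_\alpha(G)$, where

$$p_\alpha(\lambda)=\alpha+(1-\alpha)\lambda^2. \tag{1}$$

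Write the eigenvalues of $G$ as $\mu_j=r_je^{i\theta_j}$, with $\theta_j=0$ if $\mu_j=0$. Put $\rho=\rho(G)=\max_jr_j$, and call the indices in $\mathcal D=\{j:r_j=\rho\}$ *dominant*. Triangularizing $G$ over $\mathbb C$ shows that the spectral factor of the filter is

$$q(\alpha):=\rho\big(p_\alpha(G)\big)=\max_j|p_\alpha(\mu_j)|. \tag{2}$$

The factor of $T^2$, which has the same cost per step, is $q(0)=\rho^2$.

**FNE disk** (used only in Section 3.3). The map $T$ is *firmly nonexpansive* (FNE) for a given inner product if $2T-I$ is $1$-Lipschitz in the associated norm. Then $\|2G-I\|\le1$, so $|2\mu_j-1|\le1$. For $\mu_j\neq0$ this says that $\cos\theta_j\ge r_j$.

## 3 LOCAL RATE ANALYSIS

### 3.1 When does the filter improve on $T^2$?

**Theorem 1** (Phase criterion; Ha & Kim, 2022; Theorem 2 of the PAPF paper)**.** *For a square matrix $G$ with spectral radius $\rho\in(0,1)$, these two conditions are equivalent:*

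(i) *$\rho\big(\alpha I+(1-\alpha)G^2\big)<\rho^2$ for some $\alpha\in(0,1)$;*

(ii) *$\cos2\theta_j<\rho^2$ for all $j\in\mathcal D$.*

*Proof.* Let $U=\{z\in\mathbb C:|z|<\rho^2\}$. Rotation preserves modulus, so by (2), $q(\alpha)<\rho^2$ holds exactly when $U$ contains all the points

$$z_j(\alpha):=e^{-2i\theta_j}\,p_\alpha(\mu_j)=(1-\alpha)\,r_j^2+\alpha\,e^{-2i\theta_j}. \tag{3}$$

**(i) ⇒ (ii).** For $j\in\mathcal D$,

$$(1-\alpha)\rho^2+\alpha\cos2\theta_j=\operatorname{Re}z_j(\alpha)\le|z_j(\alpha)|<\rho^2 .$$

Since $\alpha>0$, this gives $\cos2\theta_j<\rho^2$.

**(ii) ⇒ (i).** As $\alpha$ grows from $0$, the point $z_j(\alpha)$ moves in a straight line from $r_j^2$ toward $e^{-2i\theta_j}$. If $j\notin\mathcal D$, it starts inside the open disk $U$. If $j\in\mathcal D$, it starts at the rightmost point $\rho^2$ of the boundary circle, and by (ii) its real part strictly decreases. The tangent there is vertical, so the point sets off along a chord, and the interior of a chord lies in $U$. In both cases $z_j(\alpha)\in U$ for all small $\alpha>0$. There are finitely many $j$, so (i) follows. □

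The proof uses only two facts about circles: a non-tangent line through a point of a circle meets the circle again, and the points in between are interior. Equation (5) in App. B gives the second intersection explicitly.

**Remark 1** (Other powers)**.** The proof uses neither $\rho<1$ nor the value of the exponent. For any $\rho>0$ and integer $k\ge1$, it shows that $\rho(\alpha I+(1-\alpha)G^k)<\rho^k$ for some $\alpha\in(0,1)$ if and only if $\cos k\theta_j<\rho^k$ for all $j\in\mathcal D$. In that case every sufficiently small $\alpha>0$ works. The case $k=1$ is the relaxed Krasnosel'skii–Mann iteration.

### 3.2 The optimal parameter for one mode

The PAPF paper derives the criterion from its Lemma 1. Here the formulas of that lemma come afterwards, by measuring the chord.

**Corollary 1** (Endpoint and midpoint)**.** *Let $\mu=\rho e^{i\theta}$ with $0<\rho<1$ and $\cos2\theta<\rho^2$. Then $|p_\alpha(\mu)|$ has a unique real minimizer $\alpha^\star$, and*

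$$\alpha^\star=\frac{\rho^2(\rho^2-\cos2\theta)}{|1-\mu^2|^2}\in\big(0,\tfrac12\big),\qquad |p_{\alpha^\star}(\mu)|=\frac{\rho^2|\sin2\theta|}{|1-\mu^2|}. \tag{4}$$

*Moreover, $|p_\alpha(\mu)|<\rho^2$ if and only if $0<\alpha<2\alpha^\star$.*

### 3.3 The limit imposed by the FNE disk

The necessity half of Theorem 1 bounds a modulus from below by rotating and taking the real part. With a different angle, the same step gives the sharp bound for FNE maps.

**Proposition 1** (Gain cap; Proposition 2 and Remark 11 of the PAPF paper)**.** *Suppose that $T$ is FNE for some inner product and that $\rho=\rho(G)\in(0,1)$. Every polynomial $p(\lambda)=a+b\lambda+c\lambda^2$ with $a,b,c\ge0$ and $a+b+c=1$ satisfies*

$$\rho\big(p(G)\big)\ \ge\ q_{\min}(\rho):=\frac{2\rho^3}{\sqrt{1+3\rho^2}}.$$

*For each $\rho$, equality holds for some planar FNE map and some $p=p_\alpha$. The resulting speedup bound $B(\rho)=\log q_{\min}(\rho)/\log\rho^2$ lies in $(9/8,3/2)$ and tends to $9/8$ as $\rho\to1$.*

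Corollary 1 and Proposition 1 are proved in App. B. Theorem 1 depends on neither.

## 4 CONCLUSION

Seen in its own rotated frame, a dominant mode moves from $\rho^2$ toward $e^{-2i\theta}$, and it enters the disk of radius $\rho^2$ exactly when it moves to the left. This proves the phase criterion, and the chord it traces gives the single-mode optimum.

**Limitations.** The earlier proof is already short and elementary, so the saving for Theorem 1 is the removal of its computations. Our step-by-step comparison is with the PAPF paper. For the content of Ha & Kim's proposition we rely on the account of Zheng et al. (2027). We have not compared our argument with their original proof, and we claim no priority for a geometric approach. As in the PAPF paper, the statements concern linearized spectral factors.

## AI USE STATEMENT

This note was written by an AI system. Its proofs are given in full, rely on no numerical computation, and have not been machine-checked.

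## A COMPARISON WITH THE EARLIER PROOF

The table lists what each proof of the criterion needs. It omits the minimization in Lemma 1 of the PAPF paper, which that paper's proof could also do without.

| Task | PAPF paper, App. F | Section 3.1 |
|---|---|---|
| Preparation | Expand the squared modulus, subtract $\rho^4$, and factor as $\alpha(\alpha A+B)$ | Multiply by $e^{-2i\theta_j}$ |
| Necessity | Recognize $A$ as a positive squared modulus and examine the sign of $B$ | Take the real part |
| Sufficiency, dominant modes | Solve for the root $-B/A$ | The point follows a chord |
| Sufficiency, other modes | Apply the triangle inequality and solve for the threshold $(\rho^2-r_j^2)/(1-r_j^2)$ | The point starts inside |

## B PROOFS OF THE REMAINING RESULTS

*Proof of Corollary 1.* Put $d=e^{-2i\theta}-\rho^2$, so that $\operatorname{Re}d<0$ and $|d|=|1-\mu^2|$. The rotated point (3) is $z(\alpha)=\rho^2+\alpha d$. The number $\alpha^\star$ in (4) is positive and satisfies $2\alpha^\star=-\rho^2(d+\bar d)/(d\bar d)$. Hence

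$$z(2\alpha^\star)=-\rho^2\,d/\bar d, \tag{5}$$

which has modulus $\rho^2$. The chord therefore runs from $\alpha=0$ to $\alpha=2\alpha^\star$, and $z(\alpha)\in U$ exactly for the parameters strictly between these. Since $|z(1)|=1>\rho^2$, we have $2\alpha^\star<1$.

The point of the line nearest to the center is the midpoint of the chord, $z(\alpha^\star)=\rho^2(\bar d-d)/(2\bar d)$. Its modulus is $\rho^2|\operatorname{Im}d|/|d|$, as stated in (4). □

*Proof of Proposition 1.* Take a dominant eigenvalue $\mu=\rho e^{i\theta}$. The FNE disk gives $t:=\cos\theta\ge\rho$. Set

$$u=\frac{1+\bar\mu}{\mu},\qquad s=\rho t+\rho^2\ \ge\ 2\rho^2 .$$

Then

$$\operatorname{Re}u=\frac t\rho+2t^2-1\ge2t^2\ge s,\qquad \operatorname{Re}(u\mu)=1+\rho t\ge s,\qquad \operatorname{Re}(u\mu^2)=s .$$

Averaging with weights $a,b,c$ gives $|u|\,|p(\mu)|\ge\operatorname{Re}\big(u\,p(\mu)\big)\ge s$. Since $\rho^2|u|^2=|1+\mu|^2=1-\rho^2+2s$,

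$$\rho\big(p(G)\big)\ \ge\ |p(\mu)|\ \ge\ \frac{\rho}{\sqrt{(1-\rho^2)/s^2+2/s}}\ \ge\ \frac{2\rho^3}{\sqrt{1+3\rho^2}},$$

where the last step uses $s\ge2\rho^2$.

*Sharpness.* Let $\theta=\arccos\rho$ and $T=\frac12\big(I+R(2\theta)\big)$, where $R(2\theta)$ is the planar rotation by $2\theta$. This map is FNE, and its eigenvalues are $\mu=\rho e^{i\theta}$ and $\bar\mu$. We have $\cos2\theta=2\rho^2-1<\rho^2$, and

$$|\sin2\theta|=2\rho\sqrt{1-\rho^2},\qquad |1-\mu^2|=|1-\mu|\,|1+\mu|=\sqrt{1-\rho^2}\,\sqrt{1+3\rho^2}.$$

So (4) gives $q(\alpha^\star)=q_{\min}(\rho)$.

*Speedup.* With $m=(1+3\rho^2)/4$ we have $B(\rho)=\frac32-\frac{\log m}{4\log\rho}$. Clearly $m<1$, and the arithmetic–geometric mean inequality gives $m>\rho^{3/2}$. Thus $0<\log m/\log\rho<3/2$, which is $9/8<B(\rho)<3/2$. By l'Hôpital's rule, $\log m/\log\rho\to3/2$ as $\rho\to1$, so $B(\rho)\to9/8$. □
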